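# Extremal Bounds and Exact Algorithms for GZ-Aggregates in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many stable models can a program with $m$ rules have if its aggregates are arbitrary Boolean functions? This paper studies the question for propositional programs without double negation, not counting integrity constraints. Under the semantics of Gelfond and Zhang, a program with heads of sizes $h_1,\dots,h_m$ has at most $\prod_i\max(3/2,h_i)$ stable models. The bound is attainable exactly when heads of size one do not outnumber heads of size two. Under the mainstream semantics of Ferraris and of Faber, Pfeifer and Leone, the maximum is determined for all head sizes and is about $\prod_i(h_i+1)$. The difference also affects computation. For disjunction-free programs with polynomial-time aggregates, all Gelfond–Zhang stable models can be listed in time $1.58^m$, up to a polynomial factor. Under the mainstream semantics, the Strong Exponential Time Hypothesis excludes every base below 2, even for coherence testing with convex counting aggregates. The exact growth rate of the number of Gelfond–Zhang stable models of disjunction-free programs is left open between $3^{1/3}$ and $3/2$.

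## 1 Introduction

In answer set programming (ASP), the candidate solutions of a problem are described by rules and obtained as stable models (Gelfond and Lifschitz 1991). Aggregates let a few rules describe many candidates. For example, the $m$ rules

$$p_i\leftarrow \mathrm{COUNT}[\{p_j\mid j\ne i\}]<k\qquad(i=1,\dots,m)\tag{1}$$

are meant to choose $k$ items out of $m$. They do so under the semantics of Ferraris (2011) and Faber et al. (2011), whose models are called F-stable below. For $k=\lfloor m/2\rfloor$ there are nearly $2^m$ such models. In contrast, $m$ rules without aggregates and disjunction have only $O(3^{m/3})$ stable models (Cholewiński and Truszczyński 1999).

Gelfond and Zhang (2014) interpret aggregates according to the vicious circle principle: an aggregate can be used only after all true atoms in its domain have been derived. The resulting models are called G-stable. For $2\le k\le m$, program (1) has none.

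Alviano and Leone (2015) compared the two semantics by complexity class. For disjunction-free programs, they showed that coherence testing under the new semantics is in NP for all polynomial-time aggregates. They also showed that it is NP-complete with convex aggregates, as it is for F-stable models. This raises a quantitative question. Can some better choice of aggregates achieve what (1) fails to achieve, or does the vicious circle principle itself limit the search space that $m$ rules can generate?

The principle does impose a limit, whatever functions the aggregates compute. Throughout the paper, double negation is excluded and integrity constraints are not counted. The main result is that a rule with one head atom contributes a factor of at most $3/2$ to the number of G-stable models, and a rule with $h\ge2$ head atoms contributes a factor of at most $h$. Rules may share head atoms, and head cycles are allowed.

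The product of these factors is the exact maximum if and only if there are at least as many heads of size two as heads of size one. In that case it is reached without aggregates, so aggregates add nothing to the maximum. For F-stable models the exact maximum is obtained for all head sizes, and the factors are essentially $2$ and $h+1$.

Two computational results follow. First, when aggregates are black boxes, the same product bounds the number of evaluations needed to find all G-stable models, up to a polynomial factor. Second, the G-stable models of a disjunction-free program with polynomial-time aggregates can be listed in time $1.58^m$ times a polynomial. Under the Strong Exponential Time Hypothesis (SETH), no base below 2 suffices to decide whether an F-stable model exists, even with convex aggregates only. The two semantics are thus separated on a fragment where their complexity classes coincide.

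The maximum is not determined when heads of size one outnumber heads of size two. In particular, for disjunction-free programs the growth rate is only placed between $3^{1/3}\approx1.442$ and $1.5$.

## 2 Background

The definitions follow Alviano and Leone (2015), except that double negation is excluded.

**Syntax.** Fix a finite set of propositional atoms. An *aggregate* $A$ consists of a set of atoms $\mathit{dom}(A)$ and a Boolean function on the subsets of $\mathit{dom}(A)$. A *literal* is an atom $p$, a negated atom ${\sim}p$, or an aggregate. A *rule* $r$ has the form

$$p_1\vee\dots\vee p_h\leftarrow l_1,\dots,l_j\qquad(h,j\ge0),$$

with head $H(r)=\{p_1,\dots,p_h\}$ and body $B(r)=\{l_1,\dots,l_j\}$. The set of atoms occurring in $B(r)$, including those in the domains of aggregates, is denoted $D(r)$.

A rule is a *constraint* if its head is empty, and *proper* otherwise. A *program* $\Pi$ is a finite set of rules. Its atoms form the set $At(\Pi)$. Its size $\|\Pi\|$ is the number of atom occurrences, where an aggregate counts as $\max(1,|\mathit{dom}(A)|)$.

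The letter $m$ always denotes the number of proper rules. The list $(h_1,\dots,h_m)$ of their head sizes is the *profile* of $\Pi$. The numbers of entries equal to 1 and to 2 are denoted $m_1$ and $m_2$. The program is *disjunction-free* if $m_1=m$.

Double negation is excluded because $m$ rules $p_i\leftarrow{\sim}{\sim}p_i$ trivially have $2^m$ stable models. It can be simulated at the price of one more rule and one fresh atom for each doubly negated atom.

**Semantic notions.** An *interpretation* $I$ is a set of atoms. It satisfies $p$ if $p\in I$, it satisfies ${\sim}p$ if $p\notin I$, and it satisfies $A$ if $A$ is true on $I\cap\mathit{dom}(A)$. It is a *model* of $\Pi$ if $H(r)\cap I\neq\emptyset$ for every $r\in\Pi$ with $I\models B(r)$.

An aggregate is *convex* if, whenever it holds in $I$ and in $K\supseteq I$, it holds in every interpretation between them. The aggregates $\mathrm{COUNT}[S]<k$ and $\mathrm{COUNT}[S]\ge k$ have domain $S$ and compare $|I\cap S|$ with $k$. Both are convex.

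**F-stable models.** The reduct $F(\Pi,I)$ keeps the rules whose bodies hold in $I$ and deletes their negated atoms. A model $I$ of $\Pi$ is *F-stable* if no proper subset of $I$ is a model of $F(\Pi,I)$. The set of these models is $\mathit{FSM}(\Pi)$.

**G-stable models.** The reduct $G(\Pi,I)$ additionally replaces each aggregate $A$ by the atoms of $I\cap\mathit{dom}(A)$. Since there is no double negation,

$$G(\Pi,I)=\{\,H(r)\leftarrow D(r)\cap I\mid r\in\Pi,\ I\models B(r)\,\}.$$

A model $I$ of $\Pi$ is *G-stable* if no proper subset of $I$ is a model of $G(\Pi,I)$. The set of these models is $\mathit{GSM}(\Pi)$.

A rule $r$ *supports* $p$ in $I$ if $I\models B(r)$ and $H(r)\cap I=\{p\}$. Under either semantics, every atom $p$ of a stable model $I$ has a supporting rule, because $I\setminus\{p\}$ violates some rule of the reduct.

**Computational problems.** For $X\in\{F,G\}$, *$X$-coherence testing* asks whether a program has an $X$-stable model. *Listing* asks for all of them.

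## 3 Number of Stable Models

Table 1 shows the results of this section for bounded head sizes. Proofs are in Appendix A.

**Table 1.** Maximum number of stable models of a program with $m$ proper rules. The top left entry is due to Cholewiński and Truszczyński (1999).

| | Disjunction-free | Heads of size at most $h$, for $h\ge2$ |
|---|---|---|
| No aggregates | $\Theta(3^{m/3})$ | $h^m$ |
| Aggregates, G-stable | between $3^{\lfloor m/3\rfloor}$ and $(3/2)^m$ | $h^m$ |
| Aggregates, F-stable | $\binom{m}{\lfloor m/2\rfloor}$ | $\max_k\binom mk h^k$ |

### 3.1 Number of G-Stable Models

For a program with profile $(h_1,\dots,h_m)$, let

$$\beta(\Pi)=\prod_{i=1}^m\max(3/2,\,h_i).$$

The upper bound is obtained by counting pairs made of a stable model and an assignment of head atoms to rules.

**Definition 1.** A *selection* $\sigma$ assigns to every proper rule $r$ one of its *options*. If $|H(r)|\ge2$, the options are the atoms of $H(r)$. If $|H(r)|=1$, they are the head atom and a special value $*$. Rule $r$ *selects* $p$ if $\sigma(r)=p$. The number of rules that select an atom is $|\sigma|$, and the set of selected atoms is $V(\sigma)$.

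Every proper rule has at least two options. Summing rule by rule gives

$$\sum_\sigma2^{|\sigma|}=\prod_{i:\,h_i=1}3\ \prod_{i:\,h_i\ge2}2h_i=2^m\beta(\Pi).\tag{2}$$

In the presence of head cycles, the rule that first derives an atom need not support it. The next definition therefore keeps track of both roles.

**Definition 2.** A selection $\sigma$ *captures* $I\in\mathit{GSM}(\Pi)$ if the atoms of $I$ can be listed as $p_1,\dots,p_k$ so that, for each $i$, there are rules $r_i$ and $s_i$, possibly equal, such that:

1. $\sigma(r_i)=\sigma(s_i)=p_i$;
2. $I\models B(r_i)$ and $D(r_i)\cap I\subseteq\{p_1,\dots,p_{i-1}\}$;
3. $s_i$ supports $p_i$ in $I$.

The set of G-stable models captured by $\sigma$ is $\mathit{Cap}(\sigma)$.

**Example 1.** The program $\{a\vee b\leftarrow;\ a\leftarrow b;\ b\leftarrow a\}$ has the G-stable model $\{a,b\}$. Its atoms are supported only by the last two rules, which form a cycle. A capturing selection must let these two rules select their heads. The first rule can then start the derivation with either $a$ or $b$. Exactly two of the eight selections capture the model. ∎

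The example shows a general compensation. When a deriving rule is not a support, one more rule has to be fixed, but the deriving rule has at least two usable options.

**Lemma 1.** *Every $I\in\mathit{GSM}(\Pi)$ is captured by at least $2^{m-|I|}$ selections.*

Conversely, a selection that captures a large model can capture only few models. The reason is that one derivation provides an evaluation order for all of them.

**Definition 3.** A set $X\subseteq V(\sigma)$ is a *cut* of $\sigma$ if $V(\sigma)\setminus X$ can be listed as $p_1,\dots,p_t$ so that each $p_i$ is selected by exactly one rule $r_i$, and

$$D(r_i)\cup\bigl(H(r_i)\setminus\{p_i\}\bigr)$$

contains none of $p_i,\dots,p_t$. The least size of a cut is denoted $\tau(\sigma)$.

The set $V(\sigma)$ is always a cut. Cuts depend on the domains of the aggregates, but not on their functions.

**Lemma 2.** *Let $\sigma$ be a selection.*

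*(i) Let $X$ be a cut of $\sigma$ and let $Y\subseteq X$. By evaluating each body at most once, one can construct an interpretation that equals every $I\in\mathit{Cap}(\sigma)$ with $I\cap X=Y$. In particular, $|\mathit{Cap}(\sigma)|\le2^{\tau(\sigma)}$.*

*(ii) Every $K\in\mathit{Cap}(\sigma)$ satisfies $|K|\le|\sigma|-\tau(\sigma)$.*

The two lemmas and (2) give the main bound.

**Theorem 1.** *Every program $\Pi$ without double negation satisfies $|\mathit{GSM}(\Pi)|\le\beta(\Pi)$.*

**Example 2.** The program

$$\{a\vee b\leftarrow{\sim}c;\ \ c\leftarrow{\sim}a,{\sim}b\}$$

has the stable models $\{a\}$, $\{b\}$ and $\{c\}$. Their number is $2\cdot\frac32$, so the bound is met. A disjunctive fact with $h\ge2$ atoms also meets it. None of the factors in $\beta$ can therefore be lowered while keeping the others. ∎

Disjoint copies of these programs cover every profile with $m_1\le m_2$. No other profile admits equality.

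**Theorem 2.** *Fix a profile. Some program $\Pi$ with this profile and without double negation has exactly $\beta(\Pi)$ G-stable models if and only if $m_1\le m_2$. In that case $\Pi$ can be chosen aggregate-free.*

The lower bound $3^{\lfloor m/3\rfloor}$ in Table 1 comes from disjoint copies of program (1) with three atoms and $k=1$, padded with facts.

### 3.2 Number of F-Stable Models

Let $e_k$ be the $k$-th elementary symmetric polynomial, and let

$$\varphi(\Pi)=\max_{0\le k\le m}e_k(h_1,\dots,h_m).$$

The $m+1$ values $e_k$ sum to $\prod_i(h_i+1)$. Hence $\varphi(\Pi)$ is within a factor $m+1$ of this product.

**Theorem 3.** *Every program $\Pi$ without double negation satisfies $|\mathit{FSM}(\Pi)|\le\varphi(\Pi)$. For every profile, equality holds for a negation-free program whose aggregates have the form $\mathrm{COUNT}[S]<k$.*

For disjunction-free programs, and for each fixed bound on head sizes, the maximum is therefore exponentially smaller for G-stable models than for F-stable models.

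## 4 Computation

Two costs are considered: the number of aggregate evaluations and the total running time. Proofs are in Appendix B.

### 4.1 Evaluations of Aggregates

In the *black-box setting*, an algorithm is given the rules and the domains of the aggregates. It learns the value of an aggregate only by evaluating it on an interpretation, and all other computation is free. This is a natural measure when aggregates stand for expensive external sources.

Minimality checks need no further evaluations in this setting, because G-reducts are aggregate-free. Cuts can be found without any evaluation. A suitable sample of selections then yields a short list containing all G-stable models.

**Theorem 4.** *Consider programs without double negation in the black-box setting.*

*(i) A deterministic algorithm lists $\mathit{GSM}(\Pi)$ while evaluating each occurrence of an aggregate at most $4(|At(\Pi)|+m+1)\,\beta(\Pi)$ times.*

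*(ii) For every profile with $m_1\le m_2$, every deterministic algorithm for G-coherence testing needs at least $\beta(\Pi)$ evaluations on some program $\Pi$ with that profile.*

*(iii) For every profile, every deterministic algorithm for F-coherence testing needs at least $\varphi(\Pi)$ evaluations on some program $\Pi$ with that profile.*

### 4.2 Running Time

Aggregates are now assumed to be computable in polynomial time. Theorem 4 does not bound the running time, since finding a smallest cut is a feedback vertex set problem.

For disjunction-free programs this obstacle can largely be avoided. Every subset of a G-stable model has an acyclic derivation order. If a stable model occupies at least half of a set $W$ of atoms, a large acyclic subset of $W$ can thus be found by trying a limited family of subsets. Its atoms are then computed, and only the other atoms of $W$ are guessed.

**Theorem 5.** *The G-stable models of a disjunction-free program $\Pi$ without double negation and with polynomial-time aggregates can be listed deterministically in time $1.58^m\,\|\Pi\|^{O(1)}$.*

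The same bound follows for G-coherence testing, for counting G-stable models, and for deciding whether an atom belongs to some or all of them.

SETH states that for every $\delta<1$ there is a $d$ such that satisfiability of $d$-CNF formulas on $n$ variables cannot be decided in time $O(2^{\delta n})$. It excludes an analogue of Theorem 5 for F-stable models.

**Theorem 6.** *Assume SETH, and let $0<\varepsilon<1$. Then F-coherence testing cannot be done in time $(2-\varepsilon)^m\,\|\Pi\|^{O(1)}$. This holds even for programs without disjunction, negation and constraints whose aggregates have the forms $\mathrm{COUNT}[S]<k$ and $\mathrm{COUNT}[S]\ge1$.*

## 5 Related Work

The closest earlier work is that of Cholewiński and Truszczyński (1999), who introduced this extremal problem for aggregate-free programs. For disjunction-free programs they determined the exact maximum, which is $\Theta(3^{m/3})$, like the bound of Moon and Moser (1965) for maximal cliques. They also gave a corresponding search algorithm. For disjunctive programs they obtained the maximum $\ell^m$, where $\ell$ bounds the length of a rule, body included.

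Theorem 1 implies their disjunctive bound for $\ell\ge2$, and extends it to bodies of any length with arbitrary aggregates. It does not recover their sharper bound for aggregate-free, disjunction-free programs. Lonc and Truszczyński (2006) give bounds and algorithms in terms of the number of atoms, for rules of bounded length. Unfolding aggregates does not reduce the present setting to these results, since one rule may become exponentially many long rules.

The semantics of Gelfond and Zhang (2014; 2019) was related to propositional theories by Cabalar et al. (2019), and compared with other semantics in the survey of Alviano et al. (2023). That survey and Alviano and Leone (2015) classify reasoning tasks by complexity class. No earlier bound on the number of G-stable models beyond the elementary antichain bound appears to be known.

The constant $3/2$ has a combinatorial source. A family of sets is *cancellative* if the symmetric difference of two distinct members is never contained in a member. Consider a disjunction-free program with one rule per head atom. By the proof of Lemma 2, the head atoms outside any G-stable model form a cut of the selection that selects all heads. Its G-stable models are therefore cancellative.

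Frankl and Füredi (1984) bounded cancellative families on $m$ points by $(3/2)^m$, up to a polynomial factor. Given the observation above, this special case of Theorem 1 is essentially their result, and the double counting used here adapts their averaging argument. Definitions 1–3 and Lemma 1 are what extend it to shared heads, disjunction and head cycles. Lemma 2(i) is a form of the feedback bound for fixed points of Boolean networks (Riis 2007; Aracena 2008).

Theorem 3 applies the product theorem of Harper (1974) and Hsieh and Kleitman (1973). Theorem 5 uses the set-inclusion families of Fomin et al. (2019). Theorem 6 is a reduction from the hitting set lower bound of Cygan et al. (2016).

## 6 Conclusion

For programs without double negation, the vicious circle principle restricts the number of stable models regardless of what the aggregates compute. The bound $\prod_i\max(3/2,h_i)$ is exact precisely when $m_1\le m_2$, and it is then reached without aggregates. F-stable models reach about $\prod_i(h_i+1)$ with counting aggregates alone. Under SETH, the two semantics also differ in running time on disjunction-free programs with convex aggregates.

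The main open question is whether disjunction-free programs can have exponentially more than $3^{m/3}$ G-stable models. Cancellativity alone cannot settle it. The conjecture of Erdős and Katona that cancellative families have size $O(3^{m/3})$ was refuted by Shearer (1996), and Tolhuizen (2000) showed that their growth rate is $3/2$. Lowering the upper bound therefore requires a further property of programs. It is also open whether the base $1.58$ in Theorem 5 can be reduced to $3/2$.

## Appendix A Proofs of Section 3

**Proof of Lemma 1.** We build a tree. Each node consists of a listed set $T\subseteq I$ and a partial selection $\rho$ defined on a set $R$ of proper rules. Two invariants are maintained:

- $\rho(r)\in H(r)\cap T$ for every $r\in R$;
- every atom of $T$ has rules in $R$ satisfying conditions 1–3 of Definition 2, with respect to $\rho$ and the listing of $T$.

The *weight* of the node is $2^{m-|R|-|I\setminus T|}$. The root has $T=R=\emptyset$ and weight $2^{m-|I|}$. Nodes with $T=I$ are leaves.

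Suppose $T\ne I$. Since $I$ is G-stable, $T$ is not a model of $G(\Pi,I)$. Fix a rule $r$ with

$$I\models B(r),\qquad D(r)\cap I\subseteq T,\qquad H(r)\cap T=\emptyset.$$

The first invariant gives $r\notin R$. Moreover, $H(r)\cap I\neq\emptyset$ because $I$ is a model. There are two cases.

*Case 1: $H(r)\cap I=\{p\}$.* Create one child by appending $p$ to $T$ and setting $\rho(r)=p$. The rule $r$ plays both roles in Definition 2. The weight is unchanged.

*Case 2: $|H(r)\cap I|\ge2$.* For each $p\in H(r)\cap I$, fix a rule $s_p$ supporting $p$ in $I$. Then $s_p\ne r$. Since $p\notin T$, we have $H(s_p)\cap T=\emptyset$, and so $s_p\notin R$. Create a child for $p$ by appending $p$ to $T$ and setting $\rho(r)=\rho(s_p)=p$. There are at least two children, each with half the weight of the parent.

In both cases the invariants are preserved and the total weight does not decrease. The weights of the leaves therefore sum to at least $2^{m-|I|}$.

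At a leaf, every completion of $\rho$ captures $I$. Each proper rule outside $R$ has at least two options, so the number of completions is at least the weight $2^{m-|R|}$ of the leaf. Different leaves have no common completion, because siblings assign different atoms to the same rule. The claim follows. □

**Proof of Lemma 2.** (i) Let $p_1,\dots,p_t$ and $r_1,\dots,r_t$ be as in Definition 3. Start with $J=Y$. For $i=1,\dots,t$, add $p_i$ to $J$ if $J\models B(r_i)$ and $J\cap H(r_i)=\emptyset$.

Let $I\in\mathit{Cap}(\sigma)$ satisfy $I\cap X=Y$. Note that $I\subseteq V(\sigma)$. For each $i$,

$$p_i\in I\iff I\models B(r_i)\ \text{ and }\ I\cap H(r_i)\subseteq\{p_i\}.\tag{3}$$

Indeed, if $p_i\in I$, then some rule selecting $p_i$ supports it, and $r_i$ is the only rule selecting $p_i$. The converse holds because $I$ is a model.

We show by induction that $J=I\cap(X\cup\{p_1,\dots,p_{i-1}\})$ just before step $i$. This is true for $i=1$. If it is true for $i$, then $J$ and $I$ agree on $D(r_i)\cup(H(r_i)\setminus\{p_i\})$ by Definition 3, and $p_i\notin J$. By (3), step $i$ adds $p_i$ exactly when $p_i\in I$. Hence $J=I$ at the end.

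(ii) Let $U$ be the set of atoms of $K$ that are selected by exactly one rule. List $U$ in the order given for $K$ by Definition 2.

For $p\in U$, the two rules required by that definition are the same rule $r$. Thus $D(r)\cap K$ contains only atoms preceding $p$, and $H(r)\setminus\{p\}$ is disjoint from $K$. It follows that $V(\sigma)\setminus U$ is a cut.

Every atom of $K\setminus U$ is selected at least twice, so $|\sigma|\ge|V(\sigma)|+|K\setminus U|$. Therefore

$$\tau(\sigma)\le|V(\sigma)|-|U|\le|\sigma|-|K|.\qquad\square$$

**Proof of Theorem 1.** By Lemma 2, every selection satisfies

$$\sum_{I\in\mathit{Cap}(\sigma)}2^{|I|}\le2^{\tau(\sigma)}\cdot2^{|\sigma|-\tau(\sigma)}=2^{|\sigma|}.\tag{4}$$

Lemma 1, (4) and (2), in this order, give

$$2^m\,|\mathit{GSM}(\Pi)|\le\sum_\sigma\sum_{I\in\mathit{Cap}(\sigma)}2^{|I|}\le\sum_\sigma2^{|\sigma|}=2^m\beta(\Pi).\qquad\square$$

**Proof of Theorem 2.** Suppose $m_1\le m_2$. Take $m_1$ copies of the program in Example 2 and one disjunctive fact for each remaining entry of the profile, all on disjoint sets of atoms. The stable models of the union are the unions of one stable model from each component. Their number is $\beta(\Pi)$.

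Conversely, suppose $|\mathit{GSM}(\Pi)|=\beta(\Pi)$. Then Lemma 1 is tight for every G-stable model, and (4) is tight for every selection. Call a rule *large* if its head has at least three atoms. There are $m-m_1-m_2$ large rules. We record two consequences of tightness.

(a) *If $\sigma$ captures $I$ and $r$ is large, then $\sigma(r)\in I$.* In the proof of Lemma 1, tightness forces every capturing selection to be a completion of a leaf. It also forces every proper rule outside the set $R$ of a leaf to have exactly two options. Hence $r\in R$, and the first invariant applies.

(b) *For every $\sigma$, the set $\mathit{Cap}(\sigma)$ has exactly $2^{\tau(\sigma)}$ members, all of size $|\sigma|-\tau(\sigma)$.* This follows from equality in (4) and Lemma 2.

Choose a selection $\sigma$ that does not use $*$, and put $k=m-\tau(\sigma)$. Obtain $\sigma_0$ from $\sigma$ by assigning $*$ to every rule with one head atom. By (b), $\sigma_0$ captures some model, whose size is at most $|\sigma_0|=m-m_1$. This model is also captured by $\sigma$, so it has size $k$. Thus

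$$k\le m-m_1.\tag{5}$$

Let $X$ be a smallest cut of $\sigma$, so that $|X|=m-k$. By (b) and Lemma 2(i), every subset of $X$ equals $I\cap X$ for some $I\in\mathit{Cap}(\sigma)$.

Consider first the empty subset. By (a), the atoms selected by large rules lie outside $X$. By Definition 3 each of them is selected only once, so there are $m-m_1-m_2$ of them.

Consider next the subset $X$. The corresponding model contains $X$ and all these atoms. Hence

$$k\ge(m-k)+(m-m_1-m_2).$$

Together with (5), this gives $2m-2m_1\ge2k\ge2m-m_1-m_2$, that is, $m_1\le m_2$. □

**Proof of Theorem 3.** We use the following theorem (Harper 1974; Hsieh and Kleitman 1973). If finite ranked posets have the normalized matching property and log-concave sequences of level sizes, then so does their direct product. In particular, no antichain of the product is larger than its largest level.

For each proper rule $r$, consider the poset with least element $*$ and with the atoms of $H(r)$ as pairwise incomparable elements above it. Its two levels have sizes $1$ and $|H(r)|$, and every element of the first is below every element of the second. Both hypotheses therefore hold. Level $k$ of the product of these posets has $e_k(h_1,\dots,h_m)$ elements.

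Every F-stable model $I$ is a minimal model of $\Pi$. To see this, let $J\subseteq I$ be a model of $\Pi$. Suppose that $J$ satisfies the body of a rule of $F(\Pi,I)$. The deleted negated atoms hold in $I$, and hence in $J$. So $J$ satisfies the original body, and therefore the head. Thus $J$ is a model of $F(\Pi,I)$, and $J=I$.

For each $I\in\mathit{FSM}(\Pi)$, choose one supporting rule for each $p\in I$. Different atoms receive different rules. Define an element $x_I$ of the product by giving each chosen rule the atom that it supports, and giving $*$ to all other rules. The atoms occurring in $x_I$ are exactly those of $I$. Hence $x_J\le x_I$ implies $J\subseteq I$, and so $J=I$. The elements $x_I$ are distinct and form an antichain, which proves the upper bound.

For the lower bound, take pairwise disjoint sets $H_i$ with $|H_i|=h_i$. Choose $k$ maximizing $e_k$, and consider the rules

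$$\bigvee H_i\leftarrow\mathrm{COUNT}\Bigl[\,\bigcup_{j\ne i}H_j\Bigr]<k\qquad(i=1,\dots,m).$$

Let $I$ consist of one atom from each of $k$ different heads. The bodies that hold in $I$ are exactly those of the corresponding $k$ rules, so $I$ is a model. These bodies also hold in every subset of $I$, so no proper subset is a model of the reduct. All $e_k(h_1,\dots,h_m)$ such sets are therefore F-stable. □

## Appendix B Proofs of Section 4

**Proof of Theorem 4.** (i) Let $n=|At(\Pi)|$ and $t=n+m+1$. Give each selection the weight

$$w(\sigma)=2^{|\sigma|-\tau(\sigma)-m}.$$

The weights do not depend on the functions of the aggregates. By (2),

$$\sum_\sigma w(\sigma)\,2^{\tau(\sigma)}=\beta(\Pi).$$

By Lemmas 1 and 2(ii), the selections capturing a G-stable model $I$ have total weight at least $2^{m-|I|}\cdot2^{|I|-m}=1$.

Conditions 1–3 of Definition 2 depend on the functions only through the set of proper rules whose bodies hold in $I$. Each pair made of a subset of $At(\Pi)$ and a set of proper rules thus determines a set of selections satisfying these conditions. Let $\mathcal C$ be the collection of those sets that have total weight at least 1. It has at most $2^{n+m}$ members and can be computed without evaluations. Whatever the functions are, it includes the set of capturing selections of each G-stable model.

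Form a random set $\mathcal S$ by including each selection $\sigma$ independently with probability $\min(1,t\,w(\sigma))$. A fixed member of $\mathcal C$ is missed with probability at most $e^{-t}$. Hence some member is missed with probability at most $2^{n+m}e^{-t}<1/2$. By Markov's inequality,

$$\sum_{\sigma\in\mathcal S}2^{\tau(\sigma)}\le2t\,\beta(\Pi)\tag{6}$$

fails with probability at most $1/2$. Some $\mathcal S$ therefore meets every member of $\mathcal C$ and satisfies (6). The algorithm finds one by exhaustive search, without evaluations.

For each $\sigma\in\mathcal S$, the algorithm takes a smallest cut and constructs the $2^{\tau(\sigma)}$ candidates of Lemma 2(i). Every G-stable model is a candidate. Each candidate $I$ is then tested by evaluating all bodies in $I$, which determines both whether $I$ is a model and the aggregate-free program $G(\Pi,I)$. Each occurrence of an aggregate is evaluated at most twice per candidate. The bound follows from (6).

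(ii) and (iii). Take the extremal program of Theorem 2 or Theorem 3, respectively. Add a constraint $\leftarrow A$, where $\mathit{dom}(A)$ consists of all its atoms. If $A$ is always true, the resulting program has no stable model.

Suppose that on this input the algorithm does not evaluate $A$ on some stable model $I$ of the extremal program. Making $A$ false on $I$ leaves the run unchanged, but makes $I$ stable for the resulting program. The algorithm is then wrong on one of the two inputs. It must therefore evaluate $A$ on every stable model of the extremal program. □

**Proof of Theorem 5.** For $u\ge a\ge b$, a *$(u,a,b)$-family* is a family of $b$-subsets of a $u$-element set such that every $a$-subset contains a member. Fomin et al. (2019) construct such a family deterministically, with size and running time at most

$$\frac{\binom ub}{\binom ab}\,2^{o(u)}.$$

Polynomial factors in $\|\Pi\|$ are omitted below.

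*Step 1: one rule per atom.* Delete the constraints. For each atom $p$ that is the head of at least two rules, replace these rules by $p\leftarrow{\sim}p'$ and $p'\leftarrow{\sim}p$, where $p'$ is fresh. Let $V$ be the set of head atoms of the resulting program. Each $p\in V$ has exactly one rule $r_p$, and $v=|V|\le m$.

Call $K\subseteq V$ *acyclic* if it can be listed so that, for each $p\in K$, the set $D(r_p)\cap K$ contains only atoms preceding $p$. Acyclicity is testable in polynomial time and is inherited by subsets. Call $I\subseteq V$ a *solution* if it is acyclic and, for every $p\in V$,

$$p\in I\iff I\models B(r_p).$$

Every $I\in\mathit{GSM}(\Pi)$ extends to a solution by adding $p'$ for each replaced atom $p\notin I$. The displayed equivalence holds because $I$ is a model whose atoms are supported. For acyclicity, list the true replaced and primed atoms first. Then list the other atoms in an order in which they are derived from the definite program $G(\Pi,I)$, whose least model is $I$.

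It is thus enough to list a superset of the solutions, remove the primed atoms, and test each result for G-stability in $\Pi$. The test is a least-model computation and takes polynomial time.

*Step 2: using an acyclic set.* Let $K\subseteq W\subseteq V$ with $K$ acyclic. Every solution $I\subseteq W$ is determined by $I\cap(W\setminus K)$. Indeed, the atoms outside $W$ are false, and those of $K$ can be computed in their acyclic order by evaluating their rules. All solutions contained in $W$ are therefore among $2^{|W|-|K|}$ candidates, each computable in polynomial time.

*Step 3: solutions occupying at least half of $W$.* Let $w=|W|$. We claim that all solutions $I\subseteq W$ with $|I|\ge w/2$ can be listed in time $2^{0.605w+o(w)}$.

Construct a $(w,\lceil w/2\rceil,\lfloor0.395w\rfloor)$-family on $W$. If such a solution exists, some member of the family is contained in it and is thus acyclic. Scan the family until any acyclic member $K$ is found, and apply Step 2 once, to this $K$. If no member is acyclic, there is no solution of the required kind.

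Step 2 produces at most $2^{0.605w+1}$ candidates. Writing $\eta$ for the binary entropy function, constructing and scanning the family takes time

$$2^{(\eta(0.395)-\eta(0.79)/2)\,w+o(w)}.$$

Since $\eta(0.395)<0.969$ and $\eta(0.79)>0.741$, the coefficient of $w$ is below $0.605$. This proves the claim.

*Step 4: all solutions.* Step 3 with $W=V$ lists the solutions of size at least $v/2$ in time $2^{0.605v+o(v)}=O(1.53^v)$.

For each $k<v/2$, take the complements of the members of a $(v,v-k,v-2k)$-family on $V$. They have size $2k$, and every $k$-subset of $V$ is contained in one of them. Their number, and the time to construct them, are at most

$$\frac{\binom v{2k}}{\binom{v-k}k}\,2^{o(v)}=\frac{\binom vk}{\binom{2k}k}\,2^{o(v)}\le\binom vk4^{-k}\,2^{o(v)}.$$

Applying Step 3 to each of these sets finds every solution of size $k$. The total time over all $k$ is at most

$$\sum_k\binom vk4^{-k}\,2^{1.21k}\,2^{o(v)}\le\bigl(1+2^{-0.79}\bigr)^v\,2^{o(v)}.$$

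As $1+2^{-0.79}<1.579$ and $v\le m$, this is $O(1.58^m)$. Duplicates are removed by sorting. □

**Proof of Theorem 6.** An instance of $d$-Hitting Set consists of a set $P$ of $n$ elements, subsets $S_1,\dots,S_t$ of size at most $d$, and an integer $k$ with $1\le k\le n$. It asks whether some subset of $P$ of size at most $k$ meets every $S_j$. Cygan et al. (2016) prove that, under SETH, for every $\delta<1$ there is a $d$ for which this problem cannot be solved in time $O(2^{\delta n})$.

Given an instance, consider the following program with $n+2$ rules:

$$\begin{aligned}
p&\leftarrow\mathrm{COUNT}[P\setminus\{p\}]<k\qquad(p\in P),\\
\mathit{ok}&\leftarrow\mathrm{COUNT}[S_1]\ge1,\ \dots,\ \mathrm{COUNT}[S_t]\ge1,\\
\mathit{bad}&\leftarrow\mathrm{COUNT}[\{\mathit{ok},\mathit{bad}\}]<1.
\end{aligned}$$

Let $I$ be an F-stable model. The atom $\mathit{bad}$ cannot be supported, so $\mathit{bad}\notin I$. The last rule then forces $\mathit{ok}\in I$. Since $\mathit{ok}$ is supported, $I\cap P$ meets every $S_j$. Since the atoms of $I\cap P$ are supported, $|I\cap P|\le k$.

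Conversely, a hitting set of size at most $k$ can be enlarged to a hitting set $T$ of size exactly $k$. Then $T\cup\{\mathit{ok}\}$ is a model. Its reduct consists of the rules for the atoms of $T$ and the rule for $\mathit{ok}$. The bodies of the former hold in every subset of $T\cup\{\mathit{ok}\}$. Any such subset that is a model of the reduct therefore contains $T$, and hence also $\mathit{ok}$. So $T\cup\{\mathit{ok}\}$ is F-stable.

For fixed $d$, the program has size polynomial in $n$. An algorithm with the stated running time would thus solve $d$-Hitting Set, for every $d$, in time $O(2^{\delta n})$ for any fixed $\delta$ with $\log_2(2-\varepsilon)<\delta<1$. This contradicts SETH. □
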